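# A Direct Proof of Bellman's Theorem on Markovian Decision Processes

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note concerns the growth of the solution of the recurrence

$$f_N(i)=\max_{q}\Big[b_i(q)+\sum_{j=1}^M a_{ij}(q)f_{N-1}(j)\Big],\qquad f_0(i)=c_i,\qquad i=1,\dots,M. \tag{1}$$

Bellman [1] considered non-negative returns $b_i(q)$ and uniformly positive stochastic matrices $(a_{ij}(q))$, depending continuously on decisions drawn from finite or compact sets. He proved that $f_N(i)/N$ tends to the greatest average return $r$ obtainable by keeping $q$ fixed.

The usual proofs produce a solution $(r,x)$ of the non-linear system

$$r+x_i=\max_q\Big[b_i(q)+\sum_{j=1}^M a_{ij}(q)x_j\Big]. \tag{2}$$

Bellman obtains it from the limit theory of positive matrices and an argument by contradiction. The method of White [2], supplemented by the bounds of Odoni [3], shows that the spread of the components of $f_{N+1}-f_N$ decays geometrically. The shortest proof known to us uses the reduction of Ross [4]: a constant is subtracted from one column of every matrix, the resulting discounted equation is solved by the contraction principle, and its solution is converted into a solution of (2).

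We shall show that the step of solving (2) can be omitted. We write down $r$ as an explicit supremum, and read off a nearly optimal $q$ from the maximum of finitely many translates of the iterates. No fixed point theorem, contraction estimate or fact about Markov chains is used, and none is reproved along the way. The only analysis required is that a bounded monotone sequence of numbers converges, and that a sequence in a compact set has a convergent subsequence.

The device of taking an envelope of translated iterates is borrowed from Gaubert and Gunawardena [5, Lemma 2 and proof of Theorem 8], which is the closest earlier argument; see [6] for related algorithms. Their lemma starts from an inequality holding in *every* component of an iterate. What we add is the choice of translation in (4.1) below. It makes *one* component suffice, and it supplies the upper and lower bounds together.

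**2. Statement of Results.** As in [1], each of the $M$ relations in (1.1) has its own decision variable. Thus $q$ ranges over a product $Q=Q_1\times\dots\times Q_M$, and $b_i(q)$, $a_{ij}(q)$ depend only on the $i$th coordinate of $q$. Each $Q_i$ is a non-empty compact subset of a Euclidean space, on which these functions are continuous. This covers both of Bellman's cases, since a finite set is compact and every function on it is continuous.

Write $b(q)=(b_i(q))$, $A(q)=(a_{ij}(q))$, and

$$s_N(q)=b(q)+A(q)b(q)+\dots+A(q)^{N-1}b(q). \tag{1}$$

**Theorem.** *Suppose that, for all $q$ in $Q$ and all $i,j$,*

$$b_i(q)\ge 0,\qquad a_{ij}(q)\ge d>0,\qquad \sum_{k=1}^M a_{ik}(q)=1. \tag{2}$$

*Then for each $q$ all components of $s_N(q)/N$ tend to a common limit $g(q)$, the maximum*

$$r=\max_q g(q) \tag{3}$$

*is attained, and for all $N$ and $i$,*

$$\Big(N-\frac1d\Big)r+\min_j c_j\ \le\ f_N(i)\ \le\ \Big(N+\frac1d\Big)r+\max_j c_j. \tag{4}$$

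*If moreover some $b_i(q)$ is positive, then $r>0$, and hence $f_N(i)\sim Nr$ for every $i$.*

This contains the theorem of [1, §2]. It also contains the bounded remainder found in [1, §5], with an explicit constant.

**3. Preliminaries on Notation.** Inequalities and maxima of vectors are taken componentwise, and a scalar written in place of a vector stands for the constant vector. Put

$$T_qx=b(q)+A(q)x,\qquad Tx=\max_q T_qx .$$

The rows are maximized independently, so for each $x$ there is a single $q$ with $T_qx=Tx$. Since $A(q)$ is non-negative with unit row sums, we have, for scalar $t$,

$$x\le y\ \Longrightarrow\ Tx\le Ty,\qquad T(x+t)=Tx+t, \tag{1}$$

and the same holds for $T_q$.

By (1), $f_N=T^Nc$ lies between $T^N0+\min_j c_j$ and $T^N0+\max_j c_j$. We may therefore take $c=0$ from now on. With $B=\max_{i,q}b_i(q)$, induction gives

$$0\le s_N(q)=T_q^N0\le T^N0=f_N\le NB. \tag{2}$$

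**4. Proof of Theorem.** Fix $m\ge1$, and define a number and a vector by

$$r_m=\max_{0\le n\le m}\ \max_j\ \frac{f_n(j)}{n+1/d},\qquad u=\max_{0\le n\le m}\,(f_n-nr_m). \tag{1}$$

Then $u\ge f_0=0$, and by the choice of $r_m$ the largest component of $u$, say $u_j$, is exactly $r_m/d$. Hence (2.2) and (3.1) give, respectively,

$$Tu\ \ge\ d\,u_j\ =\ f_0+r_m, \tag{2}$$

$$Tu\ \ge\ T\big(f_{n-1}-(n-1)r_m\big)\ =\ (f_n-nr_m)+r_m,\qquad 1\le n\le m. \tag{3}$$

Together these say that $Tu\ge u+r_m$.

Choose $q^{(m)}$ with $T_{q^{(m)}}u=Tu$. Using first $u\le r_m/d$, and then $T_{q^{(m)}}u\ge u+r_m$ repeatedly, we obtain for *every* $N$

$$s_N(q^{(m)})+\frac{r_m}{d}\ \ge\ T_{q^{(m)}}^N u\ \ge\ u+Nr_m\ \ge\ Nr_m. \tag{4}$$

**5. Proof of Theorem (Concluded).** The numbers $r_m$ are non-decreasing and at most $B$. Their limit is

$$r=\sup_{n,j}\frac{f_n(j)}{n+1/d}. \tag{1}$$

Let $m\to\infty$ along a subsequence on which $q^{(m)}$ converges, say to $\bar q$. Each $s_N$ is continuous, so (4.4), (3.2) and (1) yield

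$$\Big(N-\frac1d\Big)r\ \le\ s_N(\bar q)\ \le\ f_N\ \le\ \Big(N+\frac1d\Big)r. \tag{2}$$

It remains to identify $r$. Apply (2) with $Q$ replaced by a single point $q$. It shows that $s_N(q)/N$ tends to a constant vector $g(q)$. Since $s_N(q)\le f_N$, we have $g(q)\le r$, while (2) gives $g(\bar q)=r$. This proves (2.3) and (2.4). Finally, if some $b_i(q)>0$, then $f_1(i)>0$, and $r>0$ by (1). ∎

**6. Discussion.** In deriving (5.2) we used the positivity of the matrices only in (4.2). There it is enough that

$$\max_q a_{ij}(q)\ge d>0\qquad\text{for all } i,j. \tag{1}$$

Thus (5.2) holds for non-negative returns and any stochastic matrices satisfying (1). The contraction arguments described in §1 need more than this, as an example in §7 will show.

Bellman remarks in [1, §6] that what should matter is that the states form one interlinked system. A small change in §4 deals with this case. Keep the returns non-negative and the matrices stochastic, and suppose only that *for each ordered pair $(i,j)$, some product of $l$ of the matrices $A(q)$, with $1\le l\le L$, has $(i,j)$ entry at least $d>0$*. The factors need not be equal.

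Define $r_m$ and $u$ by (4.1), with $L/d$ in place of $1/d$, so that the largest component of $u$ is $u_j=Lr_m/d$. Put

$$Fx=Tx-r_m,\qquad w=\max(u,Fu,\dots,F^{L-1}u).$$

For each $i$, the hypothesis gives an $l$ between $1$ and $L$ with $(F^lu)_i\ge du_j-lr_m\ge0$. Consequently

$$Fw\ \ge\ \max(Fu,\dots,F^Lu)\ \ge\ \max(0,Fu)\ \ge\ u,$$

the last step by (4.3). It follows that $Fw\ge w$, that is, $Tw\ge w+r_m$. Also $0\le w\le Lr_m/d+(L-1)B$. Arguing as in (4.4) with $w$ in place of $u$, and letting $m\to\infty$ as before, we find $r=\lim r_m$ and $\bar q$ such that

$$\Big(N-\frac Ld\Big)r-(L-1)B\ \le\ s_N(\bar q)\ \le\ f_N\ \le\ \Big(N+\frac Ld\Big)r. \tag{2}$$

So again $f_N=Nr+O(1)$, and one fixed $\bar q$ comes within a bounded amount of the optimum at every horizon.

Conclusions of this kind are known. Such communicating systems were treated by Bather [7]; see also [5]. Bartlett and Tewari [8] bound the spread of a solution of (1.2) by $r$ times a travel time between states, which leads to remainder estimates like (5.2). Our contribution is the proof.

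**7. A Routing Process.** A deterministic process explains the denominator $n+1/d$. A traveller moves among $M$ towns, choosing each next town freely, and collects a non-negative return for each move. Here (6.1) holds with $d=1$, and $r$ is the best return per move around a circuit. Any journey of $n$ moves can be closed into a circuit by one further move, so it earns at most $(n+1)r$. When the moves are random and each town can be reached at each step with probability at least $d$, the way home takes at most $1/d$ moves on average. This is the motivation for (4.1).

In particular, take two towns, with return $1$ for moving from the first to the second and $0$ for every other move, including staying in place. Induction gives

$$f_N(1)=\lceil N/2\rceil,\qquad f_N(2)=\lfloor N/2\rfloor,\qquad r=\tfrac12 .$$

Both outer bounds in (5.2) are attained when $N$ is odd, so the constant $1/d$ cannot in general be reduced under (6.1). Moreover, $f_{N+1}-f_N$ alternates between $(1,0)$ and $(0,1)$, so its spread does not decay. Nor is any column of $A(q)$ positive for all $q$, as the reduction of [4] requires.

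Finally, the inspection and replacement problem of [1, §7] leads to (1.1) with a minimum in place of the maximum. If its coefficients satisfy (2.2), then $NB-f_N$ satisfies (1.1) itself, with returns $B-b_i(q)\ge0$ and initial values $-c_i$. The theorem therefore gives $f_N(i)=N\min_q g(q)+O(1)$ for the least expected cost.
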